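\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Gauss-Seidel Method with Nearly Optimal Oblique Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized Gauss-Seidel method with oblique direction (RGSO) solves an $m\times n$ least-squares problem by exact minimization over two coordinates at a time. The best factor $1-\gamma$ that one such step can guarantee is attained by an expensive search through all pairs of columns. We construct an adaptive method (AGSO) that nearly attains this factor without forming $A^TA$. Let $A$ have $n\ge3$ columns, all nonzero, and rank at least two, and fix $\varepsilon\in(0,1)$. In exact arithmetic, with access to rows and columns, an iteration costs $O(m+n\log^4n)$ amortized operations. After a randomized preprocessing that succeeds with probability at least $1-1/n$, two bounds hold at the end of every sweep of $T=O(n\log^3n)$ iterations. The expected decrease of the error is at least $1/25$ of that of the best sequence of equally many exact two-coordinate steps, for every right-hand side and starting point. The expected error decays with the factor $1-\gamma/(1+\varepsilon+7T\gamma)$ per iteration. The known bound for RGSO also remains valid. For full column rank and large $n$, shorter sweeps give the factor $1-\gamma/(1+2\varepsilon)$ at amortized cost $O(m\log^4n)$. On an explicit family, AGSO halves the expected error in $O(n)$ iterations, whereas RGSO needs $\Omega(n^3)$. The hidden constants are large, and the results are theoretical.

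\medskip
{\bf Key words:} linear least-squares problem, oblique direction, adaptive sampling, graph spanner, optimal convergence factor.
\end{abstract}

\section{Introduction}
We study the least-squares problem
\begin{equation}\label{ls}
\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\|Ax-b\|^2,
\end{equation}
with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Throughout, $n\ge3$, no column of $A$ vanishes, and $\operatorname{rank}A\ge2$. The system may be inconsistent or rank deficient. The error of $x$ is $\delta(x)=F(x)-\min F$.

The randomized coordinate descent (RCD) method of Leventhal and Lewis \cite{LL} reduces the expected error by the factor $1-1/\kappa_F^2(A)$ per step, where $\kappa_F(A)=\|A\|_F/\sigma_{\min}(A)$. It is slow when the columns are nearly parallel. For this case Wang, Li, Bao and Lv \cite{WLBL} introduced the Gauss-Seidel method with oblique direction (GSO) and its randomized version (RGSO), which minimize over a new coordinate together with the preceding one in $O(m)$ operations. They proved that GSO converges and that RGSO satisfies
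\begin{equation}\label{old}
E_k\,\delta(x^{(k+1)})\le\Big(1-\frac1{(n-2)(\kappa_F^2(A)-1)}\Big)\delta(x^{(k)}).
\end{equation}
For unit columns their analysis also gives the factor $1-\sigma_{\min}^2(A)/((n-2)(1-\chi^2))$, where $\chi$ is the smallest absolute inner product of two distinct columns. Related row methods are studied in \cite{NW,WLBLiu,HWD,SHZX}.

Other ways of choosing two columns have better guarantees. Rodomanov and Kropotov \cite{RK} sample a pair according to its Gram determinant and obtain, for full column rank, the factor $1-\sigma_{\min}^2(A)/(\|A\|_F^2-\|A\|_2^2)$. The fixed sampling distribution with the best one-step factor solves a semidefinite program \cite{GR}. Jin and Li \cite{JL} combine the oblique step with the Gauss-Southwell rule analyzed in \cite{Nut}. Their rule needs the whole gradient, which costs $O(mn)$ operations per step unless $A^TA$ has been formed. Cheaper approximations of the greedy choice of a single coordinate are considered in \cite{DRT,SRJ,KKSJ}. The choice of a pair is harder, since there are $\binom n2$ candidates and the value of each depends on the angle between its columns.

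We give a selection rule that competes with every choice of pairs, at a cost per iteration nearly linear in $m+n$. We call the result the adaptive Gauss-Seidel method with oblique direction (AGSO). Let $1-\gamma$ be the best factor that one exact two-coordinate step can guarantee. Fix $\varepsilon\in(0,1)$, and suppose that a randomized preprocessing has succeeded, which happens with probability at least $1-1/n$. The iterations are grouped into sweeps, and the following hold at the end of each sweep.
\begin{itemize}
\item With sweeps of length $O(n\log^3n)$ and amortized cost $O(m+n\log^4n)$ per iteration, the expected decrease is at least $1/25$ of the largest decrease that equally many exact two-coordinate steps can produce on the given problem (Theorem \ref{t1}).
\item For full column rank and large $n$, with shorter sweeps and amortized cost $O(m\log^4n)$, the expected error decays with the factor $1-\gamma/(1+2\varepsilon)$ per iteration (Theorem \ref{t2}).
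\end{itemize}
AGSO also satisfies \eqref{old}. The number $\gamma$ is at least $n-2$ times the gap in \eqref{old}, and at least the one-step gap of every fixed sampling distribution. Section 4 shows that the new bounds are false for RGSO itself, so a change of selection rule is necessary.

Several tools are borrowed. Choosing among vectors by weights built from sampled inner products is the idea of Clarkson, Hazan and Woodruff \cite{CHW}. Our row estimator is the sampling from the difference of Carmon, Jin, Sidford and Tian \cite{CJST}. Polynomial weights are standard in online learning \cite{CL}, and the randomized Hadamard transform comes from \cite{AC}. Refining a spanner approximation to accuracy $1+\varepsilon$ has a precedent in the transshipment algorithm of \cite{BFKL}. Our contribution is to control all pairs of columns through a spanner, to remove the resulting loss by a second level of sampling, and to deduce from this the progress of exact Gauss-Seidel steps.

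We write $A_j$ for the $j$th column of $A$, $a_j=A_j/\|A_j\|$, $\mathcal R(A)$ for the range of $A$, and $\sigma_{\min}(A)$ for its smallest nonzero singular value. The norm $\|\cdot\|$ is Euclidean, $e_j$ is a coordinate vector, and $P_{ij}$ is the orthogonal projector onto $\operatorname{span}(A_i,A_j)$. The residual is $r^{(k)}=b-Ax^{(k)}$, and $z^{(k)}$ is its orthogonal projection onto $\mathcal R(A)$. Thus $A^Tz^{(k)}=A^Tr^{(k)}$ and $\|z^{(k)}\|^2=\delta(x^{(k)})$. The symbol $E_k$ denotes expectation given everything up to the computation of $x^{(k)}$. Arithmetic is exact. Reading an entry of $A$, taking a real power, and drawing a uniform or Gaussian number each count as one operation.

Section 2 recalls the oblique step and bounds what any sequence of such steps can achieve. Section 3 constructs AGSO and proves its convergence. Section 4 compares it with earlier methods on explicit examples, and Section 5 concludes.

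\section{Oblique Steps and Their Best Convergence Factor}
For $i\ne j$ put $g_{ij}=\|A_j\|^2-\langle A_i,A_j\rangle^2/\|A_i\|^2$. Given $x$ with residual $r$, define
\begin{equation}\label{step}
x'=x+\frac{A_i^Tr}{\|A_i\|^2}e_i,\qquad
x^+=x'+\frac{A_j^T(b-Ax')}{g_{ij}}\Big(e_j-\frac{\langle A_i,A_j\rangle}{\|A_i\|^2}e_i\Big),
\end{equation}
with $x^+=x'$ if $g_{ij}=0$. The second formula is the oblique update of \cite{WLBL}. In GSO and RGSO the index $i$ comes from the preceding step, so that $x'=x$. The two updates remove from $r$ its components along $A_i$ and along the part of $A_j$ orthogonal to $A_i$. Hence \eqref{step} costs $O(m)$ operations and gives
\[
r^+=(I-P_{ij})r,\qquad \delta(x^+)=\delta(x)-\|P_{ij}r\|^2 .
\]

More generally, a \emph{two-coordinate step} on the pair $(i,j)$ minimizes $F$ exactly over $x+V$, where $V$ is a subspace of $\operatorname{span}(e_i,e_j)$. This includes coordinate descent steps, the step \eqref{step}, and exact line search along any direction with two nonzero entries. Consider $k$ such steps, on pairs $(i_t,j_t)$, with total decrease $\Delta$. The vectors $v_t=z^{(t)}-z^{(t+1)}$ lie in $\operatorname{span}(A_{i_t},A_{j_t})$ and are orthogonal to $z^{(t+1)}$. With $v=\sum_{t<k}v_t$, it follows that
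\begin{equation}\label{energy}
\Delta=\sum_{t<k}\|v_t\|^2,\qquad \Delta+\|v\|^2=2\langle z^{(0)},v\rangle .
\end{equation}
Let $\Delta_k(x^{(0)})$ be the supremum of $\Delta$ over all sequences of $k$ two-coordinate steps from $x^{(0)}$. Define also
\[
\|v\|_*=\max_{i\ne j}\|P_{ij}v\|,\qquad
\gamma=\gamma(A)=\min_{0\ne v\in\mathcal R(A)}\frac{\|v\|_*^2}{\|v\|^2}.
\]
A step on the best pair reduces the error by the factor $1-\gamma$ or better. If $z^{(0)}$ attains the minimum, no step does better than $1-\gamma$.

In the next lemma, part (i) is a form of Gao's union bound for projections \cite{Gao}, and part (ii) is the volume sampling estimate of \cite{RK}. We include the short proofs.

\begin{lemma}\label{l1}
{\rm(i)} Any $k$ two-coordinate steps satisfy $\Delta\le4\sum_{t<k}\|P_{i_tj_t}z^{(0)}\|^2$. In particular, from some starting point every sequence needs at least $1/(8\gamma)$ steps to halve the error.

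{\rm(ii)} $\displaystyle\gamma\ge\frac{\sigma_{\min}^2(A)}{\|A\|_F^2-\|A\|_2^2}\ge\frac1{\kappa_F^2(A)-1}$.

{\rm(iii)} If $A$ has full column rank, then $\gamma\le4/n$.
\end{lemma}
\begin{proof}
(i) By \eqref{energy} and the Cauchy-Schwarz inequality,
\[
\Delta\le2\sum_{t<k}\|P_{i_tj_t}z^{(0)}\|\,\|v_t\|\le2\sqrt\Delta\,\Big(\sum_{t<k}\|P_{i_tj_t}z^{(0)}\|^2\Big)^{1/2}.
\]
If $z^{(0)}$ attains the minimum defining $\gamma$, this gives $\Delta\le4k\gamma\,\delta(x^{(0)})$.

(ii) Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the nonzero eigenvalues of $AA^T$, with sum $\phi=\|A\|_F^2$. Let $w_{ij}=\|A_i\|^2g_{ij}$ be the Gram determinant of $A_i,A_j$. For $v\in\mathcal R(A)$,
\begin{align*}
\sum_{i<j}w_{ij}\|P_{ij}v\|^2&=\sum_{i<j}\|\langle A_i,v\rangle A_j-\langle A_j,v\rangle A_i\|^2\\
&=\phi\|A^Tv\|^2-\|AA^Tv\|^2\ge\lambda_d(\phi-\lambda_d)\|v\|^2,
\end{align*}
because $\lambda_l(\phi-\lambda_l)-\lambda_d(\phi-\lambda_d)=(\lambda_l-\lambda_d)(\phi-\lambda_l-\lambda_d)\ge0$. Also
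$\sum_{i<j}w_{ij}=\sum_{l<l'}\lambda_l\lambda_{l'}\le(\phi-\lambda_d)(\phi-\lambda_1)$.
A maximum is at least a weighted mean, so $\gamma\ge\lambda_d/(\phi-\lambda_1)\ge\lambda_d/(\phi-\lambda_d)$.

(iii) Choose unit vectors $u_i\in\mathcal R(A)$ orthogonal to all $A_l$ with $l\ne i$. Averaging over signs shows that some $v=\sum_i\pm u_i$ has $\|v\|^2\ge n$. On the other hand, $\|P_{ij}v\|=\|P_{ij}(\pm u_i\pm u_j)\|\le2$.
\end{proof}

{\bf Remark 1.} If pairs are drawn from a fixed distribution, then $E\|P_{ij}v\|^2\le\|v\|_*^2$. So the one-step gap of every such distribution is at most $\gamma$. The same is true of a gap $\rho\le1$ that a greedy oblique step guarantees for all errors orthogonal to the retained column $A_i$. Indeed, split $v=v'+v''$ with $v'$ parallel and $v''$ orthogonal to $A_i$. Then $\max_j\|P_{ij}v\|^2=\|v'\|^2+\max_j\|P_{ij}v''\|^2\ge\rho\|v\|^2$. This covers the bound of \cite{JL} when the coherence of the current pair is replaced by its lower bound $\chi$.

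\section{Adaptive Gauss-Seidel Method with Oblique Direction and its Convergence}
\subsection{Construction of the Method}
The method does not look for the best pair for the current residual. It keeps the \emph{sum} of the residuals small in the seminorm $\|\cdot\|_*$, which turns out to be enough. Two sampling rules share this task. The slow rule covers all pairs but is recomputed only occasionally. The fast rule covers $O(n\log n)$ pairs, is updated in every iteration, and limits how far the sum can move between two recomputations of the slow rule.

Fix $\varepsilon\in(0,1)$ and an integer $\tau\ge1$. Put $\eta=\varepsilon/100$ and $\theta=1+\eta$, and let $q$ be the smallest positive even integer with $(2n^2)^{1/q}\le\theta$. Set
\begin{equation}\label{par}
h=\lceil\log_2n\rceil,\qquad L=3h,\qquad p=400Lq^3,\qquad M=\lceil16L^2q/\eta^2\rceil,\qquad T=M\tau .
\end{equation}
Then $p=O(\varepsilon^{-3}\log^4n)$ and $M=O(\varepsilon^{-3}\log^3n)$. A \emph{phase} consists of $\tau$ iterations, and a \emph{sweep} consists of $M$ phases.

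Both rules use the same weights. Let $u=(u_\nu)$ be a vector made of at most $2n^2$ blocks, each of length one or two. Put
\[
\|u\|_q=\Big(\sum_\nu\|u_\nu\|^q\Big)^{1/q},\qquad J(u)_\nu=\|u\|_q^{2-q}\|u_\nu\|^{q-2}u_\nu,\qquad J(0)=0 .
\]
Let $\mathcal L(u)$ be the distribution that gives $\nu$ a probability proportional to $\|u_\nu\|^{q-1}$, and let $\mathcal L(0)$ be uniform. The following facts are standard.

\begin{lemma}\label{l2}
For block vectors $u,v$ we have $\langle J(u),u\rangle=\|u\|_q^2$, $\langle J(u),v\rangle\le\|u\|_q\|v\|_q$, and
\begin{align}
\langle J(u),v\rangle&\le\theta\,\|u\|_q\,E_{\nu\sim\mathcal L(u)}\|v_\nu\|,\label{draw}\\
\|u+v\|_q^2&\le\|u\|_q^2+2\langle J(u),v\rangle+q\|v\|_q^2,\label{smooth}\\
\langle J(u+v)-J(u),v\rangle&\le q\|v\|_q^2.\label{lip}
\end{align}
Square integrable martingale differences $\xi_t$ satisfy
\begin{equation}\label{mart}
E\Big\|\sum_t\xi_t\Big\|_q^2\le q\sum_tE\|\xi_t\|_q^2 .
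\end{equation}
\end{lemma}
\begin{proof}
The first two claims follow from the definition and H\"older's inequality. The same inequality gives $\sum_\nu\|J(u)_\nu\|\le(2n^2)^{1/q}\|u\|_q$. Since $\|J(u)_\nu\|$ is proportional to $\|u_\nu\|^{q-1}$, this proves \eqref{draw}.

The function $\frac12\|u\|_q^2$ has the continuous gradient $J$. At $u\ne0$, its second derivative in the direction $v$ is at most
\[
(q-1)\|u\|_q^{2-q}\sum_\nu\|u_\nu\|^{q-2}\|v_\nu\|^2\le(q-1)\|v\|_q^2 .
\]
Integration along a segment gives \eqref{smooth} and \eqref{lip}. Applying \eqref{smooth} repeatedly and taking expectations gives \eqref{mart}.
\end{proof}

The preprocessing has three parts.

\emph{Lengths.} Draw a matrix $\Omega$ with $d_0=\lceil32\eta^{-2}\ln(4n^3)\rceil$ rows, $m$ columns and independent $N(0,1/d_0)$ entries. Put $\ell(v)=\|\Omega v\|/\sqrt{1-\eta/2}$. Compute the vectors $\Omega a_i$, and from them the numbers $\ell_{ij}^\pm=\ell(a_i\pm a_j)$.

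\emph{Spanner.} Form the complete graph on the distinct points among $\pm a_1,\dots,\pm a_n$, giving the edge $\{w,w'\}$ the length $\ell(w-w')$. Almost surely, two of these points coincide exactly when this length is zero. We use the following theorem of Baswana and Sen \cite{BS}. For a graph with $n'$ vertices and $m'$ edges of positive length, and an integer $h\ge2$, one can find in expected time $O(hm')$ a subgraph with $O(h(n')^{1+1/h})$ edges in which distances grow by a factor of at most $2h-1$. Here the subgraph has $N=O(n\log n)$ edges, and $N\le2n^2$. For each of its edges $\nu=\{w,w'\}$, oriented arbitrarily, put $U_\nu=(w-w')/\ell(w-w')$. These vectors are the columns of a matrix $U=AW$, where $W$ has at most two nonzero entries per column. Only $W$ is stored. Attach to $\nu$ a pair $i\ne j$ containing the support of $W_\nu$.

\emph{Rotation.} Pad $A$ and $b$ with zero rows until their number of rows is the least power of two $\widehat m\ge m$. Multiply the rows by independent random signs and apply the orthogonal Walsh-Hadamard matrix. This changes neither $F$ nor the inner products between columns. From now on $A$, $b$, $a_i$ and $U=AW$ denote the transformed data. The numbers $\ell_{ij}^\pm$ are kept.

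Define a linear map $\Pi$, with one block for each pair $i<j$, by
\[
\Pi_{ij}v=\Big(\frac{\langle a_i+a_j,v\rangle}{\ell_{ij}^+},\ \frac{\langle a_i-a_j,v\rangle}{\ell_{ij}^-}\Big),
\]
where $0/0=0$. Both $\Pi v$ and $U^Tv$ depend on $v$ only through $A^Tv$.

\begin{lemma}\label{l3}
The preprocessing takes $O((m+n)n\varepsilon^{-2}\log n+mn\log m)$ expected operations. With probability at least $1-1/n$, the following hold for all vectors $v$, pairs $i<j$ and edges $\nu$:
\begin{itemize}
\item[\rm(a)] $\|\Pi_{ij}v\|\le\|P_{ij}v\|$, \ $\|v\|_*\le\theta\|\Pi v\|_q$ \ and \ $\|\Pi v\|_q\le\theta\|v\|_*$;
\item[\rm(b)] $\|U_\nu\|\le1$ \ and \ $\|v\|_*\le L\|U^Tv\|_q$;
\item[\rm(c)] $\sum_{l=1}^{\widehat m}\|U^Te_l\|_q^2\le4q$.
\end{itemize}
\end{lemma}
\begin{proof}
The three parts cost $O((mn+n^2)d_0)$, $O(hn^2)$ and $O(mn\log m)$ operations.

For fixed $v$ and $0<\zeta<1$, the chi-square tail bound \cite[Chapter 2]{Wa} states that $|\|\Omega v\|^2-\|v\|^2|\le\zeta\|v\|^2$ except with probability at most $2\exp(-d_0\zeta^2/8)$. Apply it with $\zeta=\eta/2$ to the $n^2$ vectors $2a_i$ and $a_i\pm a_j$, $i<j$, before the rotation. Except with probability at most $1/(2n)$, we get
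\begin{equation}\label{len}
\|a_i\pm a_j\|\le\ell_{ij}^\pm\le\theta\|a_i\pm a_j\|\qquad\text{for all }i,j.
\end{equation}
The rotation preserves these inequalities. Assume that they hold.

The vectors $a_i+a_j$ and $a_i-a_j$ are orthogonal and span the range of $P_{ij}$. Therefore
\begin{equation}\label{split}
\|P_{ij}v\|^2=\frac{\langle a_i+a_j,v\rangle^2}{\|a_i+a_j\|^2}+\frac{\langle a_i-a_j,v\rangle^2}{\|a_i-a_j\|^2}.
\end{equation}
By \eqref{len}, $\|\Pi_{ij}v\|\le\|P_{ij}v\|\le\theta\|\Pi_{ij}v\|$. Together with the choice of $q$, this proves (a).

The bound $\|U_\nu\|\le1$ follows from \eqref{len}. Summing along a shortest path of the spanner from $a_i$ to $\mp a_j$ gives
\[
|\langle a_i\pm a_j,v\rangle|\le(2h-1)\,\ell_{ij}^\pm\max_\nu|\langle U_\nu,v\rangle|\le(2h-1)\theta\,\|a_i\pm a_j\|\,\|U^Tv\|_q .
\]
Insert this in \eqref{split}. Since $\sqrt2(2h-1)\theta\le3h$, we obtain (b).

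For (c), condition on the first two parts of the preprocessing. Each entry of $U$ is then a sum of independent signs whose squared coefficients add up to at most $1/\widehat m$. By Khintchine's inequality its $q$th moment is at most $(q/\widehat m)^{q/2}$. Hence the random variable $\|U^Te_l\|_q^2$ has $L^{q/2}$ norm at most $N^{2/q}q/\widehat m\le\theta^2q/\widehat m$. By Minkowski's inequality, the sum in (c) has $L^{q/2}$ norm at most $\theta^2q$. By Markov's inequality, it exceeds $4q$ with probability at most $(\theta/2)^q\le\theta^{-q}\le1/(2n^2)$.
\end{proof}

We say that the preprocessing \emph{succeeds} if (a)--(c) hold. This event does not depend on $b$ or $x^{(0)}$.

The fast rule needs an estimate of $U^Ty$ for a known vector $y$. Draw $p$ independent row indices $l_1,\dots,l_p$, choosing $l$ with probability $y_l^2/\|y\|^2$, and put
\begin{equation}\label{est}
\widehat y=\frac1p\sum_{i=1}^p\frac{\|y\|^2}{y_{l_i}}e_{l_i}.
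\end{equation}
If $y=0$, put $\widehat y=0$. Computing $U^T\widehat y=W^T(A^T\widehat y)$ requires only $p$ rows of $A$. The method is stated in Algorithm \ref{alg}, where all draws use fresh randomness.

\begin{algorithm}[ht]
\caption{Adaptive Gauss-Seidel Method with Oblique Direction (AGSO)}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, $x^{(0)}$, $K$, $\varepsilon$, $\tau$
\State Carry out the preprocessing, compute $r^{(0)}=b-Ax^{(0)}$, and set $(i,j)=(1,2)$
\For{$k=0,1,\dots,K-1$}
\State If $T$ divides $k$, set $s=0$
\State If $\tau$ divides $k$, set $\bar r=r^{(k)}$ and $c=0$, compute $U^T\bar r$, and tabulate $\mathcal P=\mathcal L(\Pi s)$
\State Form $\widehat y$ from $y=r^{(k)}-\bar r$ by \eqref{est}, and set $c\gets c+U^T\bar r+U^T\widehat y$
\State Slow candidate: draw a pair from $\mathcal P$
\State Fast candidate: draw an edge from $\mathcal L(c)$ and take the pair attached to it
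\State RGSO candidate: take $(j,l)$ with $l$ uniform in $\{1,\dots,n\}\setminus\{i,j\}$
\State Replace $(i,j)$ by a candidate with the largest $\|P_{ij}r^{(k)}\|$
\State Compute $x^{(k+1)}$ and $r^{(k+1)}$ by \eqref{step}, and set $s\gets s+r^{(k)}$
\EndFor
\State Output $x^{(K)}$
\end{algorithmic}
\end{algorithm}

{\bf Remark 2.} Line 4 costs $O(mn+n^2)$ operations once per phase. Alias tables \cite{Vo} take linear time to build and constant time per draw, so the other lines cost $O(m+pn+N)$ per iteration. The amortized cost of an iteration is therefore
\begin{equation}\label{cost}
O\Big(m+\varepsilon^{-3}n\log^4n+\frac{(m+n)n}{\tau}\Big).
\end{equation}
The storage is $O(mn+n^2+(m+n)d_0)$. The method needs no knowledge of $\gamma$, $\min F$ or the singular values.

\subsection{Convergence of the Method}
Consider a random sequence of $k$ two-coordinate steps from a fixed point $x^{(0)}$. Put
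\[
\alpha_t=\|z^{(t)}-z^{(t+1)}\|,\qquad \bar\alpha_t=(E\alpha_t^2)^{1/2},\qquad y^{(t)}=z^{(t)}-z^{(0)},\qquad S^{(t)}=\sum_{l<t}z^{(l)},
\]
and
\begin{equation}\label{DBY}
D=\delta(x^{(0)})-E\delta(x^{(k)}),\qquad B=\max_{t\le k}\big(E\|S^{(t)}\|_*^2\big)^{1/2},\qquad Y=\sum_{t<k}E\|y^{(t)}\|^2 .
\end{equation}
By \eqref{energy}, $D=\sum_{t<k}\bar\alpha_t^2$, and so $\sum_{t<k}\bar\alpha_t\le\sqrt{kD}$. We first show that a bound on $B$ forces progress.

\begin{lemma}\label{l4}
We have $Y\le kD+4B\sqrt{kD}$. If $B\le\omega\sqrt{kD}$ for some $\omega>0$, then
\begin{equation}\label{prog}
D\ge\frac{\Delta_k(x^{(0)})}{4(\omega^2+4\omega+1)}\qquad\text{and}\qquad
D\ge\frac{k\gamma}{\omega^2+(2+4\omega)k\gamma}\,\delta(x^{(0)}).
\end{equation}
\end{lemma}
\begin{proof}
If $w$ lies in the span of two columns, then $|\langle u,w\rangle|\le\|u\|_*\|w\|$ for every $u$. Expanding $y^{(t)}$ into steps and exchanging the order of summation gives
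\begin{equation}\label{parts}
\sum_{t<k}E\langle z^{(t)},y^{(t)}\rangle=\sum_{l<k}E\langle S^{(k)}-S^{(l+1)},z^{(l+1)}-z^{(l)}\rangle\le2B\sum_{l<k}\bar\alpha_l\le2B\sqrt{kD}.
\end{equation}
Since $\|y^{(t)}\|^2=\|z^{(0)}\|^2-\|z^{(t)}\|^2+2\langle z^{(t)},y^{(t)}\rangle$ and the error never increases, the bound on $Y$ follows.

Now let $B\le\omega\sqrt{kD}$, so that $Y\le(1+4\omega)kD$. Take any fixed competing sequence of $k$ steps from $x^{(0)}$, with $\Delta$, $v_t$ and $v$ as in \eqref{energy}. We have $\sum_t\|v_t\|\le\sqrt{k\Delta}$ and $kz^{(0)}=S^{(k)}-\sum_{t<k}y^{(t)}$. Hence
\begin{align*}
\Delta+\|v\|^2=2\langle z^{(0)},v\rangle&\le\frac2k\Big(B\sqrt{k\Delta}+\sqrt{kY}\,\|v\|\Big)\\
&\le2\sqrt D\Big(\omega\sqrt\Delta+\sqrt{1+4\omega}\,\|v\|\Big)\le2\sqrt{(\omega^2+4\omega+1)D}\,\sqrt{\Delta+\|v\|^2}.
\end{align*}
This proves the first inequality in \eqref{prog}.

For the second, write $\delta_0=\delta(x^{(0)})$. By \eqref{parts},
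\[
E\langle S^{(k)},z^{(0)}\rangle=\sum_{t<k}E\big(\|z^{(t)}\|^2-\langle z^{(t)},y^{(t)}\rangle\big)\ge k\delta_0-(1+2\omega)kD .
\]
Since $S^{(k)}\in\mathcal R(A)$, we have $\|S^{(k)}\|\le\|S^{(k)}\|_*/\sqrt\gamma$, and therefore
\[
E\langle S^{(k)},z^{(0)}\rangle\le\omega\sqrt{kD\delta_0/\gamma}\le\frac{k\delta_0}2+\frac{\omega^2D}{2\gamma}.
\]
Comparing the last two displays finishes the proof.
\end{proof}

It remains to bound $B$ for AGSO. For the rest of the paper we fix a successful preprocessing, and expectations refer to the draws in the loop. Any finite number of iterations has finitely many outcomes, so all moments are finite. We use the following implication for nonnegative numbers with $\psi_0=0$:
\begin{equation}\label{rec}
\psi_{t+1}^2\le(\psi_t+f_t)^2+w_t\ \text{ for all }t\quad\Longrightarrow\quad\psi_t\le\sum_{l<t}f_l+\Big(\sum_{l<t}w_l\Big)^{1/2}.
\end{equation}
It follows by induction from the triangle inequality in $\mathbb R^2$.

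\begin{lemma}\label{l5}
Condition on the history before a phase of AGSO, and number the iterations of this phase from $0$. Then the quantities \eqref{DBY} with $k=\tau$ satisfy $B\le4L\sqrt{\tau D}$.
\end{lemma}
\begin{proof}
The vector $y$ in line 5 equals $y^{(t)}$. Put $\xi^{(t)}=U^T(\widehat y^{(t)}-y^{(t)})$. The successive values of $c$ are
\[
c^{(0)}=0,\qquad c^{(t+1)}=c^{(t)}+U^Tz^{(t)}+\xi^{(t)} .
\]
A single sample $X=(\|y\|^2/y_l)e_l$ in \eqref{est} has mean $y$, and $E\|U^TX\|_q^2\le4q\|y\|^2$ by Lemma \ref{l3}(c). The triangle and Jensen inequalities give $E\|U^T(X-y)\|_q^2\le16q\|y\|^2$. Thus $E_t\xi^{(t)}=0$, and \eqref{mart} yields $E_t\|\xi^{(t)}\|_q^2\le16q^2\|y^{(t)}\|^2/p$. With $V_t=qE\|\xi^{(t)}\|_q^2$, the choice of $p$ gives
\begin{equation}\label{noise}
V:=\sum_{t<\tau}V_t\le\frac{Y}{25L}.
\end{equation}

Put $\psi_t=(E\|c^{(t)}\|_q^2)^{1/2}$, and write
\[
\|c^{(t+1)}\|_q^2=\langle J(c^{(t+1)}),c^{(t)}\rangle+\langle J(c^{(t+1)}),U^Tz^{(t)}\rangle+\langle J(c^{(t+1)}),\xi^{(t)}\rangle .
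\]
The first term has expectation at most $\psi_{t+1}\psi_t$. For the second, the edge $\nu$ in line 7 is drawn from $\mathcal L(c^{(t+1)})$. Since $\|U_\nu\|\le1$, line 9 ensures that $|\langle U_\nu,z^{(t)}\rangle|\le\alpha_t$. By \eqref{draw}, the second term has expectation at most
\[
\theta E\big(\|c^{(t+1)}\|_q\,\alpha_t\big)\le\theta\psi_{t+1}\bar\alpha_t .
\]
For the third, the vector $c^{(t+1)}-\xi^{(t)}$ is known before the rows are drawn. By \eqref{lip},
\[
E\langle J(c^{(t+1)}),\xi^{(t)}\rangle=E\langle J(c^{(t+1)})-J(c^{(t+1)}-\xi^{(t)}),\xi^{(t)}\rangle\le V_t .
\]
Altogether $\psi_{t+1}^2\le\psi_{t+1}(\psi_t+\theta\bar\alpha_t)+V_t$, which implies $\psi_{t+1}^2\le(\psi_t+\theta\bar\alpha_t)^2+2V_t$. By \eqref{rec}, $\psi_t\le\theta\sqrt{\tau D}+\sqrt{2V}$ for $t\le\tau$.

Next, $U^TS^{(t)}=c^{(t)}-\sum_{l<t}\xi^{(l)}$. Lemma \ref{l3}(b), \eqref{mart} and \eqref{noise} give
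\[
B\le L\big(\theta\sqrt{\tau D}+(1+\sqrt2)\sqrt V\big)\le\theta L\sqrt{\tau D}+\tfrac12\sqrt{LY}.
\]
If $D=0$, then $Y=0$ and hence $B=0$. Otherwise put $\beta=B/\sqrt{\tau D}$. Lemma \ref{l4} gives $Y\le(1+4\beta)\tau D$, so
\[
\beta\le\theta L+\sqrt{L(\beta+1/4)}\le\theta L+\frac L2+\frac\beta2+\frac18 .
\]
Thus $\beta\le(2\theta+1)L+1/4\le4L$.
\end{proof}

The factor $L$ comes from the stretch of the spanner. A sparse spanner cannot in general have stretch close to one: for equidistant points, any stretch below two requires the complete graph. The slow rule removes this loss, because the bound of Lemma \ref{l5} enters its analysis only through a second-order term.

\begin{lemma}\label{l6}
Condition on the history before a sweep of AGSO, and number the iterations from the start of this sweep. For every positive multiple $k$ of $T$, the quantities \eqref{DBY} satisfy $B\le\theta^4\sqrt{kD}$.
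\end{lemma}
\begin{proof}
First let $k=T$. For $0\le l<M$, let $D_l$ be the expected decrease in phase $l$, so that $\sum_lD_l=D$. Squaring the bound of Lemma \ref{l5} and averaging over the earlier phases gives
\begin{equation}\label{phase}
E\|S^{(t)}-S^{(l\tau)}\|_*^2\le16L^2\tau D_l\qquad(l\tau\le t\le(l+1)\tau).
\end{equation}
Put $u^{(l)}=\Pi S^{(l\tau)}$ and $\psi_l=(E\|u^{(l)}\|_q^2)^{1/2}$. In every iteration $t$ of phase $l$, the slow candidate $(i,j)$ is a fresh draw from $\mathcal L(u^{(l)})$. It satisfies $\|\Pi_{ij}z^{(t)}\|\le\|P_{ij}z^{(t)}\|\le\alpha_t$. By \eqref{draw},
\[
E\langle J(u^{(l)}),\Pi z^{(t)}\rangle\le\theta E\big(\|u^{(l)}\|_q\,\alpha_t\big)\le\theta\psi_l\bar\alpha_t .
\]
Summing over the phase gives $E\langle J(u^{(l)}),u^{(l+1)}-u^{(l)}\rangle\le\theta\psi_l\sqrt{\tau D_l}$. By Lemma \ref{l3}(a) and \eqref{phase}, $E\|u^{(l+1)}-u^{(l)}\|_q^2\le16\theta^2L^2\tau D_l$. Hence \eqref{smooth} yields
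\[
\psi_{l+1}^2\le\big(\psi_l+\theta\sqrt{\tau D_l}\big)^2+16q\theta^2L^2\tau D_l .
\]
By \eqref{par}, $4L\sqrt{q\tau}\le\eta\sqrt T$. So \eqref{rec} gives, for all $l\le M$,
\[
\psi_l\le\theta\sqrt{TD}+4\theta L\sqrt{q\tau D}\le\theta^2\sqrt{TD}.
\]
For $l\tau\le t\le(l+1)\tau$, Lemma \ref{l3}(a) and \eqref{phase} now show that
\[
\big(E\|S^{(t)}\|_*^2\big)^{1/2}\le\theta\psi_l+4L\sqrt{\tau D}\le(\theta^3+\eta)\sqrt{TD}\le\theta^4\sqrt{TD}.
\]

For general $k$, let $D'_1,\dots,D'_{k/T}$ be the expected decreases in the successive sweeps. Split $S^{(t)}$ into its parts from these sweeps, and apply the case just proved conditionally to each part. The Minkowski and Cauchy-Schwarz inequalities give $B\le\theta^4\sum_l\sqrt{TD'_l}\le\theta^4\sqrt{kD}$.
\end{proof}

\begin{theorem}\label{t1}
Let $A\in\mathbb R^{m\times n}$ have $n\ge3$ columns, all nonzero, and rank at least two. Let $\varepsilon\in(0,1)$, let $\tau\ge1$ be an integer, and let $T=M\tau$ be as in \eqref{par}. Suppose that the preprocessing succeeds, which has probability at least $1-1/n$. Then, for all $b$ and $x^{(0)}$ and every positive multiple $k$ of $T$, the AGSO iterates for \eqref{ls} satisfy
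\begin{equation}\label{main1}
\delta(x^{(0)})-E\delta(x^{(k)})\ge\frac1{25}\,\Delta_k(x^{(0)})
\end{equation}
and
\begin{equation}\label{main2}
E\delta(x^{(k)})\le\Big(1-\frac{\gamma}{1+\varepsilon+7T\gamma}\Big)^k\delta(x^{(0)}).
\end{equation}
They also satisfy \eqref{old} for every $k\ge1$. For $\tau=n$, we have $T=O(\varepsilon^{-3}n\log^3n)$, and an iteration costs $O(m+\varepsilon^{-3}n\log^4n)$ amortized operations.
\end{theorem}
\begin{proof}
By Lemma \ref{l6}, we may apply Lemma \ref{l4} with $\omega=\theta^4\le1.01^4<1.0407$. Then $4(\omega^2+4\omega+1)<25$, which proves \eqref{main1}.

Put $\rho=\gamma/(1+\varepsilon+7T\gamma)$. We have $\omega^2=(1+\eta)^8\le1+\varepsilon$ and $2+4\omega\le7$. Apply the second inequality in \eqref{prog} to a single sweep, conditionally on its past. With Bernoulli's inequality this gives
\[
E_{lT}\,\delta(x^{((l+1)T)})\le(1-T\rho)\,\delta(x^{(lT)})\le(1-\rho)^T\delta(x^{(lT)}).
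\]
Iterating proves \eqref{main2}.

For \eqref{old} we follow the argument of \cite{WLBL}. Let $k\ge1$ and let $(i,j)$ be the last pair used, so that $z=z^{(k)}$ is orthogonal to $A_i$ and $A_j$. For $l\ne j$ we then have $g_{jl}\|P_{jl}z\|^2=(A_l^Tz)^2$, and
\[
0\le g_{jl}\le\sum_{l'\ne j}g_{jl'}=\|A\|_F^2-\|A^Ta_j\|^2\le\|A\|_F^2-\sigma_{\min}^2(A).
\]
The step taken is at least as good as the RGSO candidate. Its expected decrease is therefore at least
\[
\frac1{n-2}\sum_{l\ne i,j}\|P_{jl}z\|^2\ge\frac{\|A^Tz\|^2}{(n-2)(\|A\|_F^2-\sigma_{\min}^2(A))}\ge\frac{\delta(x^{(k)})}{(n-2)(\kappa_F^2(A)-1)}.
\]
The last assertion follows from \eqref{par} and \eqref{cost}.
\end{proof}

For full column rank, shorter phases make the term $7T\gamma$ negligible.

\begin{theorem}\label{t2}
Let $A$ have full column rank, let $\varepsilon\in(0,1)$, and assume that $\varepsilon n\ge28M$, which holds for all $n$ that are large in terms of $\varepsilon$. Run AGSO with $\tau=\lfloor\varepsilon n/(28M)\rfloor$. Then an iteration costs $O(\varepsilon^{-4}m\log^4n)$ amortized operations. If the preprocessing succeeds, then for all $b$ and $x^{(0)}$ and every positive multiple $k$ of $T$,
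\[
E\|A(x^{(k)}-x^*)\|^2\le\Big(1-\frac{\gamma}{1+2\varepsilon}\Big)^k\|A(x^{(0)}-x^*)\|^2,
\]
where $x^*$ is the solution of \eqref{ls}. In particular, the expected error is halved within $3/\gamma$ iterations from every starting point, while from some starting point every sequence of two-coordinate steps needs at least $1/(8\gamma)$ steps to halve the error.
\end{theorem}
\begin{proof}
We have $m\ge n$ and $\tau\ge\varepsilon n/(56M)$, so the cost follows from \eqref{cost}. Since $T\le\varepsilon n/28$, Lemma \ref{l1}(iii) gives $7T\gamma\le\varepsilon$. Now use \eqref{main2} and $\delta(x)=\|A(x-x^*)\|^2$. The expected error is halved within $(1+2\varepsilon)(\ln2)/\gamma+T\le3/\gamma$ iterations. The lower bound is Lemma \ref{l1}(i).
\end{proof}

{\bf Remark 3.} If $A$ has full column rank and $\varepsilon n<28M$, then $n=O(\varepsilon^{-4}\log^3n)$. One can then form $A^TA$ and search all pairs in every iteration. This gives the factor $1-\gamma$ at $O(mn)$ operations per iteration, which is within the bound of Theorem \ref{t2}.

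{\bf Remark 4.} The optimality statements concern exact two-coordinate steps. They refer to the one-step factor, the worst-case time to halve the error, and the decrease over whole sweeps. They do not bound the asymptotic rate of other rules, some of which terminate finitely on special matrices. Nor do they apply to Krylov, momentum or primal-dual methods such as \cite{CJST}.

\section{Examples}
The comparisons in this section are proved, and no numerical experiments are reported. We fix $\varepsilon$, take $n$ large, and run AGSO as in Theorem \ref{t2}.

\begin{example}\label{ex1}\upshape
Let $m=n\ge5$ and $0<\mu\le1/n$, and put $f=\sqrt{1-1/n}\,e_3+e_4/\sqrt n$. Let $A$ have the unit columns
\[
A_1=e_1,\qquad A_2=\sqrt{1-\mu^2}\,e_1+\mu e_3,\qquad A_3=e_2,\qquad A_4=\sqrt{1-\mu^2}\,e_2+\mu f,
\]
and $A_l=e_l$ for $l\ge5$.

The vector $f$ and each $e_l$ with $l\ne4$ lie in the span of two columns. For any $v$, therefore, $|v_l|\le\|v\|_*$ for $l\ne4$, and $|v_4|\le\sqrt n\,(|\langle f,v\rangle|+|v_3|)\le2\sqrt n\,\|v\|_*$. Hence $\gamma\ge1/(5n)$. By Theorem \ref{t2}, AGSO halves the expected error within $15n$ iterations, for all $\mu$, $b$ and $x^{(0)}$.

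Now take $b=e_4$ and $x^{(0)}=0$, so that $z^{(0)}=e_4$ and $\delta(x^{(0)})=1$. This vector is orthogonal to every column except $A_4$. We have $\|P_{34}e_4\|^2=1/n$ and
\[
\|P_{4j}e_4\|^2=\frac{\mu^2/n}{1-\langle A_4,A_j\rangle^2}\le\frac{2\mu^2}n\qquad(j\ne3,4),
\]
while all other pairs give zero. Let $C_k$ count the steps on the pair $\{3,4\}$ among the first $k$ steps, where single-coordinate steps are assigned to other pairs. Lemma \ref{l1}(i) gives
\begin{equation}\label{exb}
1-E\delta(x^{(k)})\le\frac4n\big(EC_k+2\mu^2k\big).
\end{equation}
For RGSO, each pair after the initial coordinate step is uniformly distributed by symmetry. Thus $EC_k\le k/\binom n2$, and the right side of \eqref{exb} is at most $18k/n^3$. For GSO, $C_k\le k/n+1$. For RCD, $C_k=0$. For volume sampling, $EC_k\le\mu^2k$, since the pairs $\{3,4\}$ and $\{1,3\}$ have Gram determinants $\mu^2$ and $1$. Table \ref{tab} lists the resulting bounds. Including the preprocessing, AGSO uses $O(n^2\log^4n)$ expected operations here, which is asymptotically less than the number of iterations of RGSO.
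\end{example}

\begin{table}[ht]
\centering
\caption{Iterations needed to halve the expected error in Example \ref{ex1}}\label{tab}
\medskip
\begin{tabular}{ccccc}
\toprule
RCD & GSO & RGSO & volume sampling of pairs & AGSO\\
\midrule
$\ge n/(16\mu^2)$ & $\Omega(n^2)$ & $\ge n^3/36$ & $\ge n/(24\mu^2)$ & $\le15n$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}\upshape
Let $n\ge8$ be divisible by $4$, and let $A$ be block diagonal with $n/4$ copies of the leading $4\times4$ block of Example \ref{ex1}. Let $x^{(0)}=0$, and let $b$ be the fourth coordinate vector of one of the blocks.

Consider any rule whose sequence of pairs may depend on $A$ and on random choices, but not on $b$. This includes the optimal fixed distribution of \cite{GR}. For each $k$, there is a block whose third and fourth columns are paired at most $4k/n$ times in expectation. For the corresponding $b$, the argument for \eqref{exb} bounds the expected decrease by $17k/n^2$. Such a rule needs $\Omega(n^2)$ steps to guarantee an expected decrease of $1/40$ for all these right-hand sides.

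On the other hand, choosing the best pair inside the block that contains $b$ gives $\Delta_k(0)\ge1-(1-1/(5n))^k$, which exceeds $5/8$ for $k\ge5n$. By \eqref{main1}, AGSO achieves an expected decrease of at least $1/40$ within $5n+T\le6n$ iterations, for each of these right-hand sides.
\end{example}

\section{Conclusion}
The pairs in the Gauss-Seidel method with oblique direction can be chosen almost optimally at an amortized cost nearly linear in $m+n$. After a successful preprocessing, AGSO keeps the guarantee of RGSO, and over whole sweeps it obtains in expectation a fixed fraction of the decrease of the best sequence of two-coordinate steps. For full column rank and large $n$, its convergence gap is within a factor $1+2\varepsilon$ of the best one-step gap.

The parameters in \eqref{par} were chosen to make the proofs short and are too large for practical use. The method also needs access to rows, its rotation destroys sparsity, and for $n\gg m$ its iterations cost much more than those of RGSO. Whether much smaller parameters give similar guarantees remains open.

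\end{document}
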